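# A minimum-norm solution explains double data piling

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chang, Ahn and Jung (2021) proved that, under a spiked covariance model with fixed sample size and growing dimension, independent test data pile on two points along a projected, negatively ridged discriminant direction. That direction maximizes the distance between the piles and classifies perfectly in the limit. We give a short, self-contained proof under the same assumptions. Each direction is written as a combination of the sample mean difference and the within-class contrasts. Piling then becomes a linear equation in the coefficients, and the negative ridge selects its minimum-norm solution. No limit of a leading sample eigenvector or of the maximal data piling direction is computed. The uniqueness of the optimal ridge parameter follows from the same argument.

**MSC2020 subject classifications:** Primary 62H30; secondary 62H25, 62J07.

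**Keywords and phrases:** Data piling, Gram matrix, high dimension low sample size, minimum-norm solution, negative ridge.

## 1. Introduction

When the dimension $p$ exceeds the sample size $n$, a two-class training sample can be projected onto a line so that each class collapses to a point. The *maximal data piling* direction $w_{\rm MDP}$ of Ahn and Marron (2010) places these points as far apart as possible. New observations need not collapse along it.

Chang, Ahn and Jung (2021), abbreviated CAJ below, found a direction along which they do. They work in the high-dimension, low-sample-size (HDLSS) regime of Hall, Marron and Neeman (2005), where $p\to\infty$ with $n$ fixed. The covariance matrix has $m$ eigenvalues of order $p$, and the others average to $\tau^2$. The main result of CAJ (Theorems 3.4 and 3.5) concerns a projected ridge direction whose scaled ridge parameter tends to $-\tau^2/n$. This direction piles the test data, does so with the largest possible gap, and yields asymptotically perfect classification. The theory has since been extended to unequal covariances by Kim, Ahn and Jung (2022) and to several classes by Kim et al. (2024).

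The proof in CAJ finds the limiting inner products among the sample eigenvectors, the population eigenvectors, $w_{\rm MDP}$ and a test observation. It then combines the resulting sums and checks that the unwanted terms cancel. Maximality requires a further description of all piling directions.

In this paper we describe a direction by its coefficient $a$ on the sample mean difference and its coefficients $b$ on the within-class contrasts. In the limit, piling is a linear equation $ax+Wb=0$, where $x$ and $W$ are built from the leading true principal component scores. The ridge direction corresponds to a ridge solution of $Wb=-x$ with penalty $\tau^2+n\alpha$. At $\alpha=-\tau^2/n$ it therefore gives the minimum-norm solution. It piles the test data because it solves the equation, and it is maximal because its norm is minimal.

Several ingredients are known. The near-orthogonality of high-dimensional noise is due to Hall, Marron and Neeman (2005), and under $\rho$-mixing to Jung and Marron (2009). Limiting Gram matrices with spikes of order $p$ appear in Jung, Sen and Marron (2012) and in CAJ, and Nakayama (2026) uses them to study support vector machines. Weak directions act as an implicit ridge penalty in Kobak, Lomond and Sanchez (2020) and Tsigler and Bartlett (2020), and the same eigenvalue shift underlies the noise reduction of Yata and Aoshima (2012). Ranade and Sahai (2026) optimize over coefficients in the training span for a regression model with exactly orthogonal noise. Our contribution is the reduction of the theorem of CAJ to a minimum-norm problem. The proofs assume no result from these papers.

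## 2. Discriminant directions in sample coordinates

### 2.1. Projected ridge directions

Class $i=1,2$ has an absolutely continuous distribution on $\mathbb R^p$ with mean $\mu_i$ and covariance $\Sigma$. Put $\mu=\mu_1-\mu_2$. The training matrix $X=[X_{11},\dots,X_{1n_1},X_{21},\dots,X_{2n_2}]$ has independent columns, and $p>n=n_1+n_2$. Test observations are independent of $X$ and of each other, and $\pi(Y)$ denotes the class of $Y$.

Let $\bar X_i$ be the class means and $\bar X$ the overall mean, and put
$$d=\bar X_1-\bar X_2,\qquad S=\frac1n\sum_{i,j}(X_{ij}-\bar X_i)(X_{ij}-\bar X_i)^T .$$
Almost surely $S$ has $n-2$ positive eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_{n-2}$, with orthonormal eigenvectors $\hat u_j$. If $P_0$ is the projection onto the nullspace of $S$, then $w_{\rm MDP}=P_0d/\|P_0d\|$.

Fix $1\le m\le n-2$ and write $\bar d=p^{-1/2}d$. The projected ridge direction of CAJ is
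$$v_\alpha=\frac{\tilde v_\alpha}{\|\tilde v_\alpha\|},\qquad \tilde v_\alpha=\sum_{j=1}^m\frac{\alpha p}{\hat\lambda_j+\alpha p}\,\hat u_j\hat u_j^T\bar d+P_0\bar d. \tag{2.1}$$
Any convention may be used when a denominator vanishes, since Appendix B.3 shows that this event has probability tending to zero. The classifier $\phi_\alpha$ assigns $Y$ to class 1 if $v_\alpha^T(Y-\bar X)\ge0$, and to class 2 otherwise.

Let $c=(n_1^{-1}1_{n_1}^T,\,-n_2^{-1}1_{n_2}^T)^T$. Let the columns of the $n\times(n-2)$ matrix $H$ be an orthonormal basis of $\{1_n,c\}^\perp$, the space of within-class contrasts. With $R=p^{-1/2}XH$ we have
$$\bar d=p^{-1/2}Xc,\qquad RR^T=nS/p .$$
Almost surely, each vector in the sample space $\mathcal S_X=\operatorname{span}\{X_{ij}-\bar X\}$ has a unique expression
$$w=a\bar d+Rb,\qquad a\in\mathbb R,\quad b\in\mathbb R^{n-2}.$$
We call $(a,b)$ the *coordinates* of $w$.

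### 2.2. Limits of the coordinates in high dimensions

Write $\Sigma=\sum_{l=1}^p\lambda_lu_lu_l^T$ for the spectral decomposition and put $U=[u_1,\dots,u_m]$. The scores of an observation $Z$ from class $i$ are $z_l=\lambda_l^{-1/2}u_l^T(Z-\mu_i)$. All limits are taken as $p\to\infty$ with $n_1,n_2,m$ fixed. We use the four assumptions of CAJ with spike exponent $\beta=1$, as in their main theorem.

**Assumption 1.** We have $\lambda_l=p\sigma_l^2+\tau_l^2$ with $\sigma_l>0$ for $l\le m$, and $\lambda_l=\tau_l^2$ for $l>m$. Here $0<\tau_l^2\le M$ for a constant $M$, and $p^{-1}\sum_{l\le p}\tau_l^2\to\tau^2>0$.

**Assumption 2.** $p^{-1/2}\|\mu\|\to\delta\in(0,\infty)$.

**Assumption 3.** $u_l^T\mu/\|\mu\|\to k_l$ for $l\le m$, and $k^2:=\sum_{l\le m}k_l^2<1$.

**Assumption 4.** The scores of each observation are the initial $p$ terms of one infinite sequence. This sequence has uniformly bounded fourth moments, and some reordering of it is $\rho$-mixing (Appendix A).

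The limits involve the constants
$$\Delta=(1-k^2)\delta^2,\qquad K=\Delta+\tau^2\Big(\frac1{n_1}+\frac1{n_2}\Big),\qquad s_1=\frac{n_2}n,\qquad s_2=-\frac{n_1}n,$$
and the vector $g=\lim p^{-1/2}U^T\mu=\delta(k_1,\dots,k_m)^T$. For an observation $Z$, let $f_Z=(\sigma_1z_1,\dots,\sigma_mz_m)^T$. Collect these vectors for the training data in an $m\times n$ matrix $F$, and define
$$x=g+Fc,\qquad W=FH,\qquad \Omega=WW^T.$$
Thus $x$ is the mean difference, and $\Omega$ the within-class scatter, of the limiting leading scores. For a test observation $Y$ of class $i$, put $y=s_ig+f_Y-F1_n/n$. None of these quantities depends on $p$.

The *load* of a vector with coordinates $(a,b)$ is $t=ax+Wb\in\mathbb R^m$. It measures the exposure of the vector to the spikes.

**Lemma 2.1.** *Under Assumptions 1–4, let $w,w'\in\mathcal S_X$ have $O_P(1)$ coordinates $(a,b),(a',b')$ and loads $t,t'$. Let $\pi(Y)=i$. Then*
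$$U^Tw=t+o_P(1), \tag{2.2}$$
$$w^Tw'=t^Tt'+Kaa'+\tau^2b^Tb'+o_P(1), \tag{2.3}$$
$$p^{-1/2}w^T(Y-\bar X)=t^Ty+s_i\Delta a+o_P(1). \tag{2.4}$$
*Every sequence of unit vectors in $\mathcal S_X$ has $O_P(1)$ coordinates.*

The second lemma locates the ridge direction.

**Lemma 2.2.** *Under Assumptions 1–4, let $\hat\alpha\xrightarrow{P}\alpha$ for a constant $\alpha\in\mathbb R$, and put $\theta=\tau^2+n\alpha$. Then $\Omega+\theta I$ is invertible almost surely, and the coordinates of $\tilde v_{\hat\alpha}$ converge in probability to $(1,b_\theta)$, where*
$$b_\theta=-W^T(\Omega+\theta I)^{-1}x .$$
*Its load therefore converges to $t_\theta=x+Wb_\theta=\theta(\Omega+\theta I)^{-1}x$.*

Appendix B gives the proofs of these lemmas and of the results below.

## 3. Second data piling and perfect classification

### 3.1. The maximal direction

Consider sequences $\{w\}$ of unit vectors $w\in\mathcal S_X$, one for each $p$, chosen independently of the test data. Following CAJ, let $\mathcal A$ consist of those satisfying
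$$p^{-1/2}w^T(Y-Y')\xrightarrow{P}0\quad\text{whenever }\pi(Y)=\pi(Y').$$
For test observations with $\pi(Y_i)=i$, let $D(w)$ be the limit in probability of $p^{-1/2}|w^T(Y_1-Y_2)|$, when it exists.

Lemma 2.1 indicates which member of $\mathcal A$ is best. In the limit, piling requires $ax+Wb=0$. Unit length then means $Ka^2+\tau^2\|b\|^2=1$, and the gap between the piles is $\Delta|a|$. The gap is largest when $b/a$ is the shortest vector that $W$ maps to $-x$. That vector is $b_0=-W^T\Omega^{-1}x$, the case $\theta=0$ of Lemma 2.2. The precise statement follows.

**Theorem 3.1** (CAJ, Theorems 3.4 and 3.5). *Under Assumptions 1–4, let $\hat\alpha$ be any function of the training data with $\hat\alpha\xrightarrow{P}-\tau^2/n$. Define*
$$\gamma=\big(K+\tau^2x^T\Omega^{-1}x\big)^{-1/2},$$
*a strictly positive random variable determined by the first $m$ scores of the training observations.*

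*(i) If $\pi(Y)=i$, then*
$$p^{-1/2}v_{\hat\alpha}^T(Y-\bar X)\xrightarrow{P}s_i\gamma\Delta .$$
*In particular, $\{v_{\hat\alpha}\}\in\mathcal A$, $D(v_{\hat\alpha})=\gamma\Delta$, and $\mathbb P\{\phi_{\hat\alpha}(Y)=\pi(Y)\}\to1$.*

*(ii) Every $\{w\}\in\mathcal A$ satisfies*
$$p^{-1/2}w^T(Y_1-Y_2)=\gamma\Delta\,w^Tv_{\hat\alpha}+o_P(1). \tag{3.1}$$
*If $D(w)$ exists, then $D(w)\le D(v_{\hat\alpha})$ almost surely. With the sign of $w$ chosen so that $w^Tv_{\hat\alpha}\ge0$, equality holds almost surely if and only if $\|w-v_{\hat\alpha}\|\xrightarrow{P}0$.*

**Remark 3.1.** The choice of sign is left unstated in CAJ. It is needed because $D(-v_{\hat\alpha})=D(v_{\hat\alpha})$, and it affects neither $D(w)$ nor membership in $\mathcal A$.

**Remark 3.2.** For $n\ge m+3$, CAJ use $\hat\alpha=-\{p(n-m-2)\}^{-1}\sum_{j=m+1}^{n-2}\hat\lambda_j$. This estimator satisfies the hypothesis by (B.3) below.

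### 3.2. Uniqueness of the negative ridge

For $\theta\ne0$ the load $t_\theta$ does not vanish, so the leading scores of the test observation remain in (2.4). Fix the class probabilities of $Y$ and write $\mathcal P(\alpha)=\lim_p\mathbb P\{\phi_\alpha(Y)=\pi(Y)\}$.

**Theorem 3.2** (CAJ, Theorem 3.7). *Under Assumptions 1–4, suppose that in each class $(z_1,\dots,z_m)$ has a density that is positive on all of $\mathbb R^m$. Then $\mathcal P(\alpha)$ exists for every real $\alpha$, and it equals $1$ if and only if $\alpha=-\tau^2/n$.*

### 3.3. Piling along affine subspaces

CAJ reach their main theorem through a description of the test data in $\mathcal S=\operatorname{span}(\hat u_1,\dots,\hat u_m,w_{\rm MDP})$. Our proof does not use that description, but recovers it. Let $P_{\mathcal S}$ be the projection onto $\mathcal S$, and let $\kappa_{\rm MDP}=\|P_0\bar d\|$.

**Corollary 3.3** (CAJ, Theorems 3.1 and 3.2). *In the setting of Theorem 3.1, if $\pi(Y)=i$, then*
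$$\big\|p^{-1/2}P_{\mathcal S}(Y-\bar X)-P_{\mathcal S}Uy-s_i\Delta\kappa_{\rm MDP}^{-1}w_{\rm MDP}\big\|\xrightarrow{P}0 .$$
*For each $l\le m$, the angle between $v_{\hat\alpha}$ and $P_{\mathcal S}u_l$ tends to $\pi/2$ in probability.*

## 4. Discussion

The original proof of Theorem 3.1 draws on Lemmas C.1–C.3 of CAJ, their expansions (C.13)–(C.20), their Theorem 3.2 and their Lemma 3.3. We retain the law of large numbers, the eigenvalue limits, and the fact that piling directions are asymptotically orthogonal to the spikes. Each is proved below in a few lines. Three other parts are no longer needed.

First, we do not compute limits of the leading sample eigenvectors, or of their inner products with $u_l$, $d$ and $Y$. Eigenvectors serve only as a basis in which to compare two solutions of a linear equation.

Second, we do not analyze $w_{\rm MDP}$. Splitting $v_{\hat\alpha}$ along $\hat u_1,\dots,\hat u_m,w_{\rm MDP}$ produces pieces that are each exposed to the spikes, and these exposures must then be shown to cancel. In sample coordinates the whole cancellation is $x-WW^T\Omega^{-1}x=0$.

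Third, maximality needs no decomposition of the members of $\mathcal A$. It follows from one inner product, which gives (3.1): the gap along a piling direction is the maximal gap times a cosine. This identity holds even when $D(w)$ does not exist.

We have treated the two-class, common-covariance model of CAJ. We make no claim about the more general models of Kim, Ahn and Jung (2022) and Kim et al. (2024).

## Appendix A: The $\rho$-mixing condition

For a sequence $\zeta_1,\zeta_2,\dots$, let $\rho(r)$ be the supremum of $|\operatorname{Corr}(A,B)|$ over all $j$ and all nonconstant square-integrable $A,B$, where $A$ is a function of $(\zeta_l)_{l\le j}$ and $B$ is a function of $(\zeta_l)_{l\ge j+r}$. The sequence is $\rho$-mixing if $\rho(r)\to0$ as $r\to\infty$ (Kolmogorov and Rozanov, 1960).

## Appendix B: Technical details

### B.1. Preliminary result on the noise

Let $Q=I-UU^T$ and $\nu=p^{-1/2}Q\mu$. The *noise vector* of an observation $Z$ from class $i$ is $e_Z=p^{-1/2}Q(Z-\mu_i)$. For distinct observations $Z,Z'$, training or test, we claim that
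$$\|\nu\|^2\to\Delta,\qquad \nu^Te_Z\xrightarrow{P}0,\qquad e_{Z'}^Te_Z\xrightarrow{P}0,\qquad \|e_Z\|^2\xrightarrow{P}\tau^2. \tag{B.1}$$

The first limit follows from Assumptions 2 and 3. The vector $e_Z$ is centered with covariance at most $(M/p)I$. Hence $\mathbb E\|e_Z\|^2\le M$, and $\mathbb E(h^Te_Z)^2\le M\,\mathbb E\|h\|^2/p$ for any $h$ independent of $e_Z$. Taking $h=\nu$ and $h=e_{Z'}$ gives the next two limits.

Finally, $\|e_Z\|^2=p^{-1}\sum_{l=m+1}^p\tau_l^2z_l^2$ has mean tending to $\tau^2$. Let $C$ bound the fourth moments of the scores. Then $|\operatorname{Cov}(z_l^2,z_{l'}^2)|\le C$, and the bound improves to $C\rho(r)$ when $l,l'$ are at least $r$ apart in the mixing order. For each $l$, fewer than $2r$ indices are closer than that. So
$$\operatorname{Var}\|e_Z\|^2\le M^2C\{2r/p+\rho(r)\}.$$
Letting $p\to\infty$ and then $r\to\infty$ proves (B.1).

### B.2. Proof of Lemma 2.1

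*Proof.* The class means enter through
$$(\mathbb EX)c=\mu,\qquad (\mathbb EX)H=0,\qquad \mu_i-\mathbb E\bar X=s_i\mu .$$
By Assumption 1, $p^{-1/2}U^T(Z-\mathbb EZ)\to f_Z$ for each observation $Z$ of a given class. Therefore
$$U^T\bar d\to x,\qquad U^TR\to W,\qquad p^{-1/2}U^T(Y-\bar X)\to y,$$
which gives (2.2).

Let $N$ be the $p\times n$ matrix of training noise vectors. Then
$$Qw=a\nu+N(ac+Hb),\qquad p^{-1/2}Q(Y-\bar X)=s_i\nu+e_Y-N1_n/n .$$
The vectors $1_n$, $c$ and the columns of $H$ are mutually orthogonal, and $\|c\|^2=1/n_1+1/n_2$. So (B.1) gives
$$w^TQw'=Kaa'+\tau^2b^Tb'+o_P(1),\qquad p^{-1/2}w^TQ(Y-\bar X)=s_i\Delta a+o_P(1).$$
Since $I=UU^T+Q$, we obtain (2.3) and (2.4).

By (2.3), the Gram matrix of $[\bar d,R]$ converges in probability to a matrix whose eigenvalues are at least $\min(K,\tau^2)>0$. Hence unit vectors have $O_P(1)$ coordinates. $\square$

### B.3. Proof of Lemma 2.2

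*Proof.* The observations are independent and absolutely continuous, so $F$ has a density. Since $[c,H]$ has full column rank, $(x,W)$ has a density too. The polynomial $W\mapsto\det(WW^T+\theta I)$ is nonzero at large multiples of $[I_m,0]$, so its zero set is null. Thus $\Omega+\theta I$ is invertible almost surely.

By (2.3),
$$R^TR\xrightarrow{P}W^TW+\tau^2I,\qquad R^T\bar d\xrightarrow{P}W^Tx. \tag{B.2}$$
Put $\ell_j=n\hat\lambda_j/p$, and take a singular value decomposition $R=\sum_j\ell_j^{1/2}\hat u_jq_j^T$. The $q_j$ form an orthonormal basis of $\mathbb R^{n-2}$, and $R^TRq_j=\ell_jq_j$. Let $\omega_1\ge\dots\ge\omega_m$ be the eigenvalues of $\Omega$. By (B.2) and the continuity of ordered eigenvalues,
$$\ell_j\xrightarrow{P}\omega_j+\tau^2\quad(j\le m),\qquad \ell_j\xrightarrow{P}\tau^2\quad(j>m). \tag{B.3}$$
For $j\le m$ it follows that $\ell_j+n\hat\alpha\xrightarrow{P}\omega_j+\theta\ne0$. In particular, the denominators in (2.1) are nonzero with probability tending to one.

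Substitute $P_0=I-\sum_j\hat u_j\hat u_j^T$ and $\hat u_j=\ell_j^{-1/2}Rq_j$ into (2.1). This gives $\tilde v_{\hat\alpha}=\bar d+R\hat b$, where
$$q_j^T\hat b=-\frac{q_j^TR^T\bar d}{\ell_j+n\hat\alpha}\quad(j\le m),\qquad q_j^T\hat b=-\frac{q_j^TR^T\bar d}{\ell_j}\quad(j>m).$$
It remains to show that $q_j^T(b_\theta-\hat b)\xrightarrow{P}0$ for every $j$.

Let $j\le m$. The definition of $b_\theta$ gives $(W^TW+\theta I)b_\theta+W^Tx=0$. Hence, by (B.2),
$$(\ell_j+n\hat\alpha)\,q_j^T(b_\theta-\hat b)=q_j^T\big\{(R^TR+n\hat\alpha I)b_\theta+R^T\bar d\big\}\xrightarrow{P}0,$$
and the factor $\ell_j+n\hat\alpha$ has a nonzero limit.

Let $j>m$. By (B.2) and (B.3), $\|Wq_j\|^2=\ell_j-\tau^2+o_P(1)\xrightarrow{P}0$. Therefore both
$$q_j^Tb_\theta=-(Wq_j)^T(\Omega+\theta I)^{-1}x\quad\text{and}\quad q_j^T\hat b=-\frac{(Wq_j)^Tx+o_P(1)}{\ell_j}$$
tend to zero in probability. $\square$

### B.4. Proof of Theorem 3.1

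*Proof.* (i) Apply Lemma 2.2 with $\theta=0$. We have $t_0=0$ and $\|b_0\|^2=x^T\Omega^{-1}x$, so (2.3) gives $\|\tilde v_{\hat\alpha}\|^2\xrightarrow{P}\gamma^{-2}$. Thus the coordinates of $v_{\hat\alpha}$ tend to $(\gamma,\gamma b_0)$, and its load tends to zero. The stated limit is now (2.4). The remaining claims follow from $\gamma\Delta>0$, $s_1>0>s_2$ and $s_1-s_2=1$.

(ii) Let $\{w\}\in\mathcal A$ have coordinates $(a,b)$, which are $O_P(1)$ by Lemma 2.1. For $Y,Y'$ from the same class, (2.2) and (2.4) give
$$(U^Tw)^T(f_Y-f_{Y'})=p^{-1/2}w^T(Y-Y')+o_P(1)\xrightarrow{P}0 .$$
The square of the left side is at most $\|f_Y-f_{Y'}\|^2$, which is integrable and does not depend on $p$. By dominated convergence, the mean of this square tends to zero. That mean equals $2\sum_{l\le m}\sigma_l^2\,\mathbb E(u_l^Tw)^2$, because $w$ is independent of $(Y,Y')$. Hence $U^Tw\xrightarrow{P}0$, and by (2.2),
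$$ax+Wb\xrightarrow{P}0 .$$

Using this in (2.3), with $b_0=-W^T\Omega^{-1}x$, we get
$$w^Tv_{\hat\alpha}=\gamma\{Ka-\tau^2(Wb)^T\Omega^{-1}x\}+o_P(1)=\gamma a\,(K+\tau^2x^T\Omega^{-1}x)+o_P(1)=\frac a\gamma+o_P(1).$$
Using it in (2.4), we get $p^{-1/2}w^T(Y_1-Y_2)=\Delta a+o_P(1)$. Together these prove (3.1).

If $D(w)$ exists, (3.1) shows that $|w^Tv_{\hat\alpha}|\xrightarrow{P}D(w)/D(v_{\hat\alpha})$. Both vectors have unit length, so this ratio is at most one almost surely. When $w^Tv_{\hat\alpha}\ge0$,
$$\|w-v_{\hat\alpha}\|^2=2-2w^Tv_{\hat\alpha}\xrightarrow{P}2\{1-D(w)/D(v_{\hat\alpha})\},$$
which settles the case of equality. $\square$

### B.5. Proof of Theorem 3.2

*Proof.* For $\alpha=-\tau^2/n$, apply Theorem 3.1(i) with $\hat\alpha$ constant. Otherwise $\theta\ne0$. Since $x$ has a density, $t_\theta=\theta(\Omega+\theta I)^{-1}x\neq0$ almost surely. For $\pi(Y)=i$, Lemma 2.2 and (2.4) give
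$$p^{-1/2}\tilde v_\alpha^T(Y-\bar X)\xrightarrow{P}t_\theta^Ty+s_i\Delta .$$
Given $F$, the limit is a nonconstant affine function of $f_Y$, whose density is everywhere positive. The limit therefore has no atom at zero and takes each sign with positive probability. So in each class the probability of correct classification converges to a number smaller than one. $\square$

### B.6. Proof of Corollary 3.3

*Proof.* The vectors $\hat u_1,\dots,\hat u_m,w_{\rm MDP}$ form an orthonormal basis of $\mathcal S$, and their first coordinates are $0,\dots,0,\kappa_{\rm MDP}^{-1}$. Applying (2.2) and (2.4) to each of them gives the first claim.

For the second, $v_{\hat\alpha}^TP_{\mathcal S}u_l=v_{\hat\alpha}^Tu_l\xrightarrow{P}0$, because the load of $v_{\hat\alpha}$ tends to zero. In the notation of B.3, $\ell_j^{1/2}U^T\hat u_j=U^TRq_j=Wq_j+o_P(1)$, and $Wq_j\xrightarrow{P}0$ for $j>m$. Since $\sum_jWq_jq_j^TW^T=\Omega$,
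$$\ell_1\|P_{\mathcal S}u_l\|^2\ge\sum_{j\le m}\ell_j(u_l^T\hat u_j)^2\xrightarrow{P}\Omega_{ll}>0 .$$
Thus $\|P_{\mathcal S}u_l\|^{-1}=O_P(1)$, and the cosine of the angle tends to zero in probability. $\square$
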